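\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\def\bE{{\mathbf{E}}}
\def\bR{{\mathbf{R}}}
\def\bH{{\mathbf{H}}}
\def\bPhi{{\mathbf{\Phi}}}
\def\cB{{\cal B}}
\def\Prob{{\mathrm{Prob}}}
\def\Tr{{\mathrm{Tr}}}
\newtheorem{proposition}{Proposition}[section]

\title{``Generalized'' generalized linear models\\ without strong monotonicity:\\ Convex estimation and optimal black-box bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study efficient parameter recovery in generalized generalized linear models (GGLM), in which the mean of a vector response is a monotone map of a linear predictor and the regressors may depend on the past. The known error bounds are inversely proportional to a modulus of strong monotonicity $\theta$, which can vanish in identifiable models. We show that for Lipschitz monotone links, identifiability suffices. With $\kappa$ parameters, Lipschitz constant $L$ and modulus of identifiability $\mu$, a sequence of convex problems yields an estimate whose bound has $\theta+\mu^2/(\kappa L)$ in place of $\theta$, up to a logarithmic factor. We also prove that this expression, including the factor $\kappa$, is optimal up to logarithms among methods that evaluate the links polynomially many times.
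\end{abstract}

\section{Introduction}

Our goal is to determine how accurately the parameters of a generalized generalized linear model (GGLM) can be recovered by an efficient method. The model is due to Juditsky, Nemirovski, Xie and Xu \cite{JNXX}. It specifies that, given the past and a regressor matrix $H_t$, the response $\zeta_t$ has mean $\Phi_t(H_t^T\beta)$. Here $\beta\in\bR^\kappa$ is unknown, and the link $\Phi_t$ is a known monotone vector field, not necessarily a gradient. Since least squares is nonconvex in this setting, \cite{JNXX} follows \cite{JN,JNXX20} and solves a variational inequality (VI) with a monotone empirical field $F$. Its main guarantee (Proposition 4.2 there) is
\begin{equation}\label{old}
\|\widehat\beta_{\rm VI}-\beta\|_p\le\|F(\beta)\|_\infty/\sqrt{\theta_p\theta_1},
\end{equation}
where $\theta_p$ is the modulus of strong monotonicity of $F$ in $\|\cdot\|_p$. This modulus ignores the skew-symmetric part of the links. As a result, it may be zero, and the VI estimate may be inconsistent, when the data determine $\beta$ very well.

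This paper replaces strong monotonicity by identifiability. Let the links be $L$-Lipschitz, let $\sigma$ be the noise level, and let $\mu$ be the rate at which the predicted means change as the parameter moves away from $\beta$. We construct an estimate that keeps the confidence bounds implied by (\ref{old}), up to a factor 4, and obeys a second bound in which $\theta_p$ does not appear (Proposition \ref{main}). In the Euclidean version, with normalized regressors and fixed confidence, the two bounds combine into
\begin{equation}\label{new}
\|\widehat\beta-\beta\|_2\le O(1)\,\frac{\sigma\sqrt{\kappa/N}}{\theta_2+\mu^2/(\kappa\ell L)},
\end{equation}
where $N$ is the time horizon and $\ell$ is logarithmic in the problem data. Neither $\theta_2$ nor $\mu$ has to be known, and the regressors may depend on the past arbitrarily. Proposition \ref{lower} shows that no method using polynomially many evaluations of the links improves (\ref{new}) by more than logarithmic factors.

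The closest later work is that of Zhu, Lee and Xie \cite{ZLX}, who relax strong monotonicity to a strong Minty condition at the solution. That modulus can vanish for the same reason. The prediction bounds of \cite{KKKS} for scalar links, and of \cite{AKKSV} for gradient links, need no strong monotonicity, but they rely on cocoercivity, which general monotone maps lack. We know of no earlier efficient estimate that is consistent for all identifiable models with Lipschitz monotone links.

Several ingredients are borrowed. Proposition \ref{bary} is an analogue, for monotone maps, of Zarantonello's inequality for nonexpansive maps \cite{Z}, and Proposition \ref{affine} is in the spirit of Korn's inequality in elasticity. Our localization step combines Gaussian smoothing \cite{NS}, a covariance update by smoothed derivatives as in \cite{LG}, and the determinant argument of ellipsoidal rounding \cite{Kh}. The restarts follow \cite{JNe}. The lower bound uses the black-box model of \cite{NY} and the device of hiding a spike in a random direction, as in \cite{BGKKLS}.

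Section \ref{sec:model} fixes the setting, and Section \ref{sec:est} describes the procedure. Section \ref{sec:guar} contains the upper and lower bounds. Section \ref{sec:ill} applies them to spatio-temporal processes, and Section \ref{sec:concl} lists what remains open.

\vspace{.1in}\noindent
{\bf Notation:} Each $O(1)$ is a positive absolute constant, and $q_*=q/(q-1)$. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ the Frobenius norm. The letter $G$ stands for an auxiliary ${\cal N}(0,I_\kappa)$ vector; expectations over $G$ are taken with the data held fixed.

\section{The Model}\label{sec:model}

\subsection{Situation and goal}

At time $t=1,\ldots,N$ we see a $\kappa\times n_t$ matrix $H_t$ and a response
$$
\zeta_t=\Phi_t(H_t^T\beta)+\xi_t .
$$
We want to recover $\beta$, which lies in a known convex compact set $\cB\subset\bR^\kappa$ containing more than one point. We fix $q\in[1,2]$ and assume the following.
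\begin{itemize}
\item[{\bf A1.}] Every $\Phi_t:\bR^{n_t}\to\bR^{n_t}$ is monotone and $L$-Lipschitz in $\|\cdot\|_2$.
\item[{\bf A2.}] Conditionally on the past and $H_t$, one has $\bE\exp\{h^T\xi_t\}\le\exp\{\sigma^2\|h\|_2^2/2\}$ for all $h$.
\item[{\bf A3.}] Almost surely, ${1\over N}\sum_t\|H_t^Tv\|_2^2\le\|v\|_q^2$ for all $v$. The $\|\cdot\|_q$-diameter of $\cB$ is at most $R$.
\end{itemize}
For bounded regressors, A3 only fixes the scale of the parameter.

We stack the observations. For block vectors $a=[a_1;\ldots;a_N]$ with $a_t\in\bR^{n_t}$, let $\langle a,b\rangle={1\over N}\sum_ta_t^Tb_t$ and $|a|=\sqrt{\langle a,a\rangle}$. Put
$$
\bH x=[H_t^Tx]_t,\quad \bH^*a={1\over N}\sum_tH_ta_t,\quad \bPhi(a)=[\Phi_t(a_t)]_t,\quad Y(x)=\bPhi(\bH x).
$$
Then $\zeta=Y(\beta)+\xi$, and $\bPhi$ is monotone and $L$-Lipschitz in $|\cdot|$. The empirical field of \cite{JNXX}, with unit weights, is
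$$
F(x)=\bH^*(Y(x)-\zeta).
$$
By A3, $|Y(x)-Y(x')|\le L\|x-x'\|_q$, and $F$ is $\kappa L$-Lipschitz in $\|\cdot\|_2$. We write
$$
g(x,x')=[F(x)-F(x')]^T[x-x']\ge0 .
$$

Fix $\epsilon\in(0,1/3)$. Let $\delta$ be any observable quantity with
\begin{equation}\label{delta}
\Prob\{\|F(\beta)\|_{q_*}>\delta\}\le\epsilon,\qquad\delta\ge\sigma\sqrt{\ln(1/\epsilon)/N}.
\end{equation}
If every block $a_t$ is determined by the past and $H_t$, then A2 gives
\begin{equation}\label{mart}
\bE\exp\left\{sN\langle\xi,a\rangle-s^2\sigma^2N|a|^2/2\right\}\le1\quad\forall s\in\bR.
\end{equation}
Apply this to $a=\bH v$, with $v$ running through the signed coordinate vectors or through a $1/2$-net of the unit sphere. It follows that one may take
$$
\delta=\sigma\sqrt{2\ln(2\kappa/\epsilon)/N}\quad(q=1),\qquad\delta=2\sigma\sqrt{2\ln(5^\kappa/\epsilon)/N}\quad(q=2).
$$
For $q=1$, the online bounds of \cite[Proposition 4.1]{JNXX} also meet the first requirement in (\ref{delta}).

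\subsection{Connection with the VI estimate}

We compare two moduli:
$$
\theta_p=\inf_{x\in\cB\setminus\{\beta\}}\frac{g(x,\beta)}{\|x-\beta\|_p^2},\qquad
\mu=\inf_{x\in\cB\setminus\{\beta\}}\frac{|Y(x)-Y(\beta)|}{\|x-\beta\|_q}.
$$
Both depend on the realized regressors. Because it is anchored at $\beta$, our $\theta_p$ is at least as large as the modulus used in \cite{JNXX}. We call $\mu$ the {\sl modulus of identifiability}. Always $\theta_q\le\mu\le L$.

If the links are gradients of convex functions, cocoercivity gives $\theta_q\ge\mu^2/L$. For other links there is no such inequality. For instance, take $\cB=[-1,1]$, $H_t^Tx=[x;0]$, $\Phi_t(z)=[-z_2;z_1]$ and standard Gaussian noise. Then $\mu=1$, while $F$ is a constant whose law does not depend on $\beta$. The VI solution equals $\pm1$ with equal probabilities, for every $N$.

\section{Convex parameter recovery}\label{sec:est}

\noindent{\bf Monotone maps and barycenters.} The procedure rests on the following fact: wherever the VI carries little information, the model is nearly linear.

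\begin{proposition}[Near-affinity]\label{bary}
Let $X$ be a square-integrable random vector in $\bR^\kappa$ with mean $x$, the data being fixed. Then
\begin{equation}\label{jensen}
|\bE Y(X)-Y(x)|^2\le4L\,\bE\{F(X)^T(X-x)\}.
\end{equation}
In particular, for all $x,x'$ and $h\in[0,1]$,
\begin{equation}\label{three}
|(1-h)Y(x)+hY(x')-Y((1-h)x+hx')|^2\le4Lh(1-h)\,g(x,x').
\end{equation}
\end{proposition}
\noindent{\bf Proof.} Let $d=\bE Y(X)-Y(x)$ and $z=\bH x+d/(2L)$, so that $|\bPhi(z)-Y(x)|\le|d|/2$. By monotonicity,
\begin{align*}
0&\le\bE\langle Y(X)-\bPhi(z),\bH X-z\rangle\\
&=\bE\{F(X)^T(X-x)\}-{1\over2L}\langle\bE Y(X)-\bPhi(z),d\rangle
\le\bE\{F(X)^T(X-x)\}-{|d|^2\over4L}.
\end{align*}
A two-point distribution of $X$ gives (\ref{three}). \qed

\vspace{.1in}\noindent{\bf Gaussian smoothing.} For a symmetric matrix $A\succ0$ let
$$
Y_A(x)=\bE Y(x+AG),\qquad F_A(x)=\bE F(x+AG).
$$
These maps are smooth, and $F_A$ is monotone. Let $S_A(x)\succeq0$ be the symmetric part of the Jacobian $F_A'(x)$. Gaussian integration by parts gives
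$$
T_A(x):=\bE\{F(x+AG)^TAG\}=\Tr(AS_A(x)A).
$$
We use the constants
$$
n=\max_tn_t,\quad\Omega=3\kappa nN(1+LR/\sigma),\quad\ell=\ln\Omega,\quad\tau=4\sqrt\ell,\quad\rho={1\over200\kappa\tau}.
$$

\vspace{.1in}\noindent{\bf One stage.} The input is a nonempty convex compact set $K_0\subset\cB$ and an upper bound $r\in[\kappa\delta/L,R]$ on its $\|\cdot\|_q$-diameter. Set $\eta=\delta r$, $K=K_0$ and $P=r^{-2}I_\kappa$.
\begin{enumerate}
\item {\sl Probe.} Let $A=\rho P^{-1/2}$. Find $m\in K$ and $\widehat S\succeq0$ with
$$
F_A(m)^T(m-x)\le\eta\quad\forall x\in K,\qquad\|\widehat S-S_A(m)\|\le\eta/r^2 .
$$
Put $\widehat T=\Tr(A\widehat SA)$.
\item {\sl Cut.} If $\widehat T>\eta$, let $Q=2\kappa\rho^2\widehat S/\widehat T+I_\kappa/(2r^2)$, update
$$
K\leftarrow\{x\in K:(x-m)^TQ(x-m)\le1\},\qquad P\leftarrow\Big(1-{1\over8\kappa}\Big)P+{1\over8\kappa}Q,
$$
and return to step 1.
\item {\sl Linear least squares.} Let $\widetilde Y(x)=Y_A(m)+Y_A'(m)(x-m)$. Find $\widetilde x\in K$ minimizing $|\widetilde Y(x)-\zeta|^2$ over $K$ to within $L\eta$, and a vector $\widehat Y$ with $|\widehat Y-\widetilde Y(\widetilde x)|^2\le L\eta$.
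\item {\sl Lifted VI.} Find $x^+\in K_0$ and a block vector $w$ such that $Y^+=\bPhi(\bH x^++w)$ satisfies
$$
\langle Y^+-\zeta,\bH(x^+-x)\rangle\le\eta\quad\forall x\in K_0,\qquad|Y^+-\widehat Y+Lw|^2\le L\eta .
$$
Output $x^+$.
\end{enumerate}
Steps 1--3 estimate the means $Y(\beta)$, and step 4 converts the result into a parameter. Step 4 asks for an approximate solution of the VI with the field
$$
(x,w)\mapsto\big(\bH^*[\bPhi(\bH x+w)-\zeta],\ \bPhi(\bH x+w)-\widehat Y+Lw\big).
$$
This field is Lipschitz, monotone, and strongly monotone in the unconstrained variable $w$, so an exact solution exists.

\vspace{.1in}\noindent{\bf The estimate.} Start with $\cB_1=\cB$ and $r_1=R$. While $r_j\ge\kappa\delta/L$, run a stage on $(\cB_j,r_j)$, denote its output by $x_j$, and set
$$
\cB_{j+1}=\{x\in\cB_j:\|x-x_j\|_q\le r_j/4\},\qquad r_{j+1}=r_j/2.
$$
Let $J$ be the first index with $r_J<\kappa\delta/L$, and take any $x_J\in\cB_J$. Our estimate $\widehat\beta\in\cB$ approximately solves the original VI with a penalty centered at $x_J$:
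\begin{equation}\label{final}
F(\widehat\beta)^T(\widehat\beta-x)+2\delta\big(\|\widehat\beta-x_J\|_q-\|x-x_J\|_q\big)\le\delta^2/L\quad\forall x\in\cB.
\end{equation}

\begin{proposition}[Termination]\label{term}
A stage makes at most $O(1)\kappa\ell$ cuts. Throughout the stage, $K$ is nonempty, ${1\over2}I_\kappa\preceq r^2P\preceq\Omega I_\kappa$, and
\begin{equation}\label{inv}
\|A\|_F\le r,\qquad|\widehat T-T_A(m)|\le\eta,\qquad\|A^{-1}(x-x')\|_2\le2/\rho\quad\forall x,x'\in K.
\end{equation}
\end{proposition}
\noindent{\bf Proof.} A cut keeps the point $m$. From $\delta\ge\sigma/\sqrt N$ we get
\begin{equation}\label{ratio}
\kappa Lr^2\le\Omega\eta .
\end{equation}
Hence $r^2\|\widehat S\|\le(\Omega+1)\eta$, and every cut has ${1\over2}I_\kappa\preceq r^2Q\preceq\Omega I_\kappa$. The matrix $P$ is a convex combination of $r^{-2}I_\kappa$ and the past matrices $Q$, so it obeys the same bounds. For the same reason, $(x-x')^TP(x-x')\le4$ on $K$. Further, $\|A\|_F^2\le2\kappa\rho^2r^2\le r^2$, and (\ref{inv}) follows.

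Finally, $\Tr(P^{-1}Q)\ge2\kappa$ at a cut. The cut therefore multiplies $\det P$ by at least $(1-{1\over8\kappa})^\kappa(1+{2\kappa\over8\kappa})\ge35/32$. The total growth of $\det P$ is at most $\Omega^\kappa$. \qed

\vspace{.1in}\noindent{\bf Remark.} For a computationally tractable $\cB$, the procedure runs in time polynomial in $\Omega/\epsilon$ and uses only values of the links. There are $O(1)\ell$ stages. The Gaussian averages and their Jacobians, such as
$$
Y_A'(m)=\bE\{[Y(m+AG)-Y(m)]G^T\}A^{-1},
$$
are computed by Monte Carlo, and a sample average of $F(\cdot+AG)$ is again monotone and Lipschitz. Suppose that $|\xi|\le\sigma\sqrt{n/\epsilon}$, which is part of the event used below. By Proposition \ref{term} and (\ref{ratio}), all required relative accuracies are then inverse polynomial in $\Omega/\epsilon$. A polynomial sample size thus meets them, uniformly on $K$, with probability at least $1-\epsilon$.

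Each subproblem has the form $0\in{\cal F}(x)+\partial\psi(x)$, where ${\cal F}$ is monotone and $L'$-Lipschitz and $\psi$ is closed and convex. Started at distance $d_0$ from a solution, Tseng's method finds within $k$ steps a point $x$ and $s\in\partial\psi(x)$ with $\|{\cal F}(x)+s\|_2\le O(1)L'd_0/\sqrt k$ \cite{MS}. This gives the stated tolerances in polynomially many steps. The guarantees below hold for every run that meets these tolerances. \hfill$\Box$

\section{Performance Guarantees}\label{sec:guar}

\subsection{Concentration of the linearized model}

The map $\widetilde Y$ depends on the data, so the noise must be controlled uniformly over all possible linearizations. Put $a(m,A,v)=\bE\{(G^Tv)\,Y(m+AG)\}$. Then
\begin{equation}\label{incr}
\widetilde Y(x)-\widetilde Y(x')=a\big(m,A,A^{-1}(x-x')\big).
\end{equation}

\begin{proposition}[Uniform noise bound]\label{conc}
With probability at least $1-2\epsilon$, we have $|\xi|\le\sigma\sqrt{n/\epsilon}$, and all vectors $a=a(m,A,v)$ with $m\in\cB$, $\|A\|_F\le R$, $\|v\|_2\le2/\rho$ satisfy
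\begin{equation}\label{noise}
\langle\xi,a\rangle\le|a|^2/4+O(1)\kappa^2\ell\delta^2 .
\end{equation}
\end{proposition}
\noindent{\bf Proof.} Since $\bE|\xi|^2\le n\sigma^2$, the first claim fails with probability at most $\epsilon$. On the stated range, the Cauchy--Schwarz inequality gives
$$
|a(m,A,v)-a(m',A',v')|\le L\sqrt\kappa\Big[{2\over\rho}\big(\|m-m'\|_2+\|A-A'\|_F\big)+R\|v-v'\|_2\Big].
$$
The range has dimension at most $\kappa^2+2\kappa$. So there is a deterministic net of ${\cal M}$ triples, with $\ln{\cal M}\le O(1)\kappa^2\ell\ln(1/\epsilon)$, such that every $a$ is within $\sigma\sqrt{\epsilon/n}/N$ of the vector $a'$ of a net point.

For a net point, the block $a'_t$ is a function of $H_t$. Use (\ref{mart}) with $s=1/(4\sigma^2)$ and the union bound. With probability at least $1-\epsilon$, all net points satisfy
$$
\langle\xi,a'\rangle\le|a'|^2/8+4\sigma^2\ln({\cal M}/\epsilon)/N.
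$$
Moreover, $\langle\xi,a-a'\rangle\le\sigma^2/N$ and $|a'|^2\le2|a|^2+2\sigma^2/N$. Together with the lower bound on $\delta$ in (\ref{delta}), this proves (\ref{noise}). \qed

\vspace{.1in}
Let ${\cal E}$ be the event that the conclusions of Proposition \ref{conc} hold and $\|F(\beta)\|_{q_*}\le\delta$. Its probability is at least $1-3\epsilon$.

\subsection{Quality of the linearization}

The true parameter may lie about $\kappa\sqrt\ell$ standard deviations away from the center of the smoothing Gaussian. We show that the {\sl squared} error of extrapolating this far grows only linearly with the distance.

\begin{proposition}[Linearization error]\label{affine}
Let $\|F(\beta)\|_{q_*}\le\delta$, and consider a probe at which $\beta\in K$. Put $u=\beta-m$, $S=S_A(m)$, $T=T_A(m)$. Then
\par{\rm(i)} $u^TSu\le16(\tau/\rho)(T+\eta)$;
\par{\rm(ii)} $|Y_A(m)+Y_A'(m)u-Y(\beta)|^2\le O(1)\kappa\ell L\,(T+\eta)$.
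\end{proposition}
\noindent{\bf Proof.} If $u=0$, then (i) is trivial and (ii) follows from (\ref{jensen}). Otherwise let $v=A^{-1}u$, so that $\|v\|_2\le2/\rho$, and let $\gamma=G^Tv/\|v\|_2\sim{\cal N}(0,1)$. Consider
$$
\phi_1(G)=g(m+AG,\beta),\qquad\phi_2(G)=\Tr\big(AF'(m+AG)A\big).
$$
The Jacobian $F'$ exists almost everywhere, and both functions are nonnegative by monotonicity. We have $\phi_1\le\kappa L\|AG-u\|_2^2$ and $\phi_2\le\kappa L\|A\|_F^2$. Since $\|u\|_2\le r$, relations (\ref{inv}) and (\ref{ratio}) give $(\bE\phi_i^2)^{1/2}\le6\Omega\eta$. Also,
$$
\bE\big\{e^{2|\gamma|/\tau}1_{|\gamma|>\tau}\big\}\le2e^2\,\bE e^{\tau(\gamma-\tau)}=2e^2\Omega^{-8}.
$$
Split according to whether $|\gamma|\le\tau$, and apply Cauchy--Schwarz to the tail. As $\Omega\ge3$, we obtain
\begin{equation}\label{tail}
\bE\{e^{|\gamma|/\tau}\phi_i\}\le3\bE\phi_i+\eta,\qquad i=1,2.
\end{equation}

Define $f_i(s)=\bE\phi_i(G+sv)$. A change of variables shows that
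\begin{equation}\label{shift}
f_i(s)=\bE\big\{\phi_i(G)\exp\{s\|v\|_2\gamma-s^2\|v\|_2^2/2\}\big\}.
\end{equation}
We have $f_2(s)=T_A(m+su)$, and expanding $g$ yields
\begin{equation}\label{ident}
f_1(s)=f_2(s)-(1-s)[F_A(m+su)-F(\beta)]^Tu .
\end{equation}
By step 1, $-F_A(m)^Tu\le\eta$. Besides, $|F(\beta)^Tu|\le\delta r=\eta$. Therefore
\begin{equation}\label{zero}
f_2(0)=T,\qquad f_1(0)\le T+2\eta .
\end{equation}

(i): Differentiating (\ref{ident}) at $s=0$ gives
$$
u^TSu=f_2'(0)-f_1'(0)+f_2(0)-f_1(0).
$$
By (\ref{shift}), (\ref{tail}) and $|\gamma|\le\tau e^{|\gamma|/\tau}$, we have $|f_i'(0)|\le(2\tau/\rho)(3f_i(0)+\eta)$. Hence $u^TSu\le T+(2\tau/\rho)(6T+8\eta)$, which implies (i).

(ii): Let $h=\rho/(2\tau)$ and $b=h\|v\|_2\le1/\tau$. Put $X=m+AG$ and $X_h=(1-h)X+h\beta$. Then
$$
h\,[Y_A(m)+Y_A'(m)u-Y(\beta)]=\Delta_1+\Delta_2+\Delta_3,
$$
where
\begin{align*}
\Delta_1&=\bE Y(X_h)-(1-h)Y_A(m)-hY(\beta),\\
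\Delta_2&=Y_A(m+hu)-\bE Y(X_h),\\
\Delta_3&=Y_A(m)+hY_A'(m)u-Y_A(m+hu).
\end{align*}

Apply (\ref{three}) to the points $X,\beta$ and average. This gives $|\Delta_1|^2\le4Lhf_1(0)$.

To bound $\Delta_2$, let $c=2h-h^2$ and $W=\sqrt c\,AG'$, with $G'$ an independent copy of $G$. The vector $V=(1-h)AG+W$ has the law of $AG$, and $\bE\{W|V\}=cV$. Moreover, $X_h+W=m+hu+V$. Apply (\ref{jensen}) conditionally on $X_h$ and average:
$$
|\Delta_2|^2\le4L\,\bE\{F(X_h+W)^TW\}=4Lc\,f_2(h)\le8Lh(3T+\eta).
$$
The last step uses (\ref{shift}), (\ref{tail}) and $b\le1/\tau$.

To bound $\Delta_3$, let $\bar u=u/\|v\|_2$ and write $X=X_0+\gamma\bar u$, where $X_0$ is independent of $\gamma$. Expand $\chi(s)=\bE Y(X_0+s\bar u)$ in the orthonormal Hermite polynomials: $\chi=\sum_{j\ge0}c_j{\rm He}_j$. Let $\gamma'$ be an independent copy of $\gamma$, and $X'=X_0+\gamma'\bar u$. Integration by parts gives $\bE g(X,X')=2\bar u^TS\bar u$. Apply (\ref{three}) at the midpoint of $X,X'$, and average first over $X_0$ and then over $\gamma,\gamma'$:
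$$
\bE\left|{\chi(\gamma)+\chi(\gamma')\over2}-\chi\Big({\gamma+\gamma'\over2}\Big)\right|^2\le2L\,\bar u^TS\bar u .
$$
The left-hand side is at least the squared $L_2$-distance from ${1\over2}[\chi(\gamma)+\chi(\gamma')]$ to the functions of $\gamma+\gamma'$. Since
$$
\bE\{{\rm He}_j(\gamma)\,|\,\gamma+\gamma'\}=2^{-j/2}\,{\rm He}_j\big((\gamma+\gamma')/\sqrt2\big),
$$
this squared distance equals $\sum_{j\ge1}(2^{-1}-2^{-j})|c_j|^2$. Consequently,
$$
\sum_{j\ge2}|c_j|^2\le8L\,\bar u^TS\bar u .
$$
Now $Y_A(m+s\bar u)=\bE\chi(\gamma+s)=\sum_jc_js^j/\sqrt{j!}$, and $hu=b\bar u$. Thus $\Delta_3=-\sum_{j\ge2}c_jb^j/\sqrt{j!}$. By Cauchy--Schwarz and $b\le1$,
$$
|\Delta_3|^2\le b^2\sum_{j\ge2}|c_j|^2\le8Lh^2\,u^TSu .
$$

By (\ref{zero}) and (i), each $|\Delta_i|^2$ is at most $O(1)Lh(T+\eta)$. Dividing by $h^2$ and using $1/h=6400\kappa\ell$ proves (ii). \qed

\subsection{Quality of parameter recovery}

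\begin{proposition}[Recovery without strong monotonicity]\label{main}
Under A1--A3, the following bounds hold simultaneously with probability at least $1-3\epsilon$.
\par{\rm(i)} With no condition on $\theta_p$ or $\mu$, the point $x_1$ satisfies
\begin{equation}\label{pred}
{1\over N}\sum_{t=1}^N\|\Phi_t(H_t^Tx_1)-\Phi_t(H_t^T\beta)\|_2^2\le O(1)\kappa\ell L\,\delta R .
\end{equation}
\par{\rm(ii)} If $\mu>0$, then
\begin{equation}\label{par}
\|\widehat\beta-\beta\|_q\le O(1)\kappa\ell L\,\delta/\mu^2 .
\end{equation}
\par{\rm(iii)} If $\theta_q>0$, then $\|\widehat\beta-\beta\|_p\le4\delta/\sqrt{\theta_p\theta_q}$ for every $p\in[1,\infty]$.
\end{proposition}

\noindent{\bf Remark.} For $q=1$, item (iii) is (\ref{old}) with $\|F(\beta)\|_\infty$ replaced by its confidence bound, up to the factor 4. Item (ii) gives the rate $N^{-1/2}$, up to a logarithm, even when all $\theta_p$ vanish. For $p=q=2$, the two items together give (\ref{new}). \hfill$\Box$

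\vspace{.1in}\noindent{\bf Proof.} We work on the event ${\cal E}$. The main step is to show that every stage with $\beta\in K_0$ satisfies
\begin{equation}\label{stage}
|Y(x^+)-Y(\beta)|^2\le O(1)\kappa\ell L\eta .
\end{equation}

{\sl The cuts keep $\beta$.} Suppose that $\beta\in K$ and $\widehat T>\eta$. By Proposition \ref{affine}.i and (\ref{inv}),
$$
u^T\widehat Su\le\eta+16(\tau/\rho)(\widehat T+2\eta)\le49(\tau/\rho)\widehat T .
$$
Therefore $u^TQu\le98\kappa\rho\tau+1/2\le1$, and $\beta$ survives the cut.

{\sl Step 3 recovers the means.} At the last probe, $\beta\in K$ and $T_A(m)\le2\eta$. By Proposition \ref{affine}.ii, the vector $d=\widetilde Y(\beta)-Y(\beta)$ satisfies $|d|^2\le O(1)\kappa\ell L\eta$. Let $a=\widetilde Y(\widetilde x)-\widetilde Y(\beta)$. The choice of $\widetilde x$ gives $|a+d-\xi|^2\le|d-\xi|^2+L\eta$. By (\ref{incr}) and (\ref{inv}), the bound (\ref{noise}) applies to $a$, so
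$$
|a|^2\le2\langle\xi,a\rangle+2|a||d|+L\eta\le\tfrac34|a|^2+4|d|^2+L\eta+O(1)\kappa^2\ell\delta^2 .
$$
Since $r\ge\kappa\delta/L$, we have $\kappa\delta^2\le L\eta$. It follows that
$$
D:=|\widehat Y-Y(\beta)|+\sqrt{L\eta}\le O(1)\sqrt{\kappa\ell L\eta}.
$$

{\sl Step 4 recovers a parameter.} The two conditions of step 4, together with $|F(\beta)^T(x^+-\beta)|\le\eta$, imply
$$
\langle Y^+-Y(\beta),\bH(x^+-\beta)\rangle\le2\eta,\qquad|Y^+-Y(\beta)+Lw|\le D .
$$
By monotonicity of $\bPhi$,
$$
0\le\langle Y^+-Y(\beta),\bH(x^+-\beta)+w\rangle\le2\eta+D|w|-L|w|^2 ,
$$
so $L|w|\le D+\sqrt{2L\eta}$. Finally,
$$
|Y(x^+)-Y(\beta)|\le L|w|+|Y^+-Y(\beta)|\le2L|w|+D,
$$
which proves (\ref{stage}).

(i): If $J>1$, this is (\ref{stage}) for the first stage. If $J=1$, the left-hand side of (\ref{pred}) is at most $L^2R^2\le\kappa L\delta R$.

(ii): Let $j\le J$ be the last index with $\beta\in\cB_j$. The sets are nested, so $\|x_J-\beta\|_q\le r_j$. If $j=J$, then $r_j<\kappa\delta/L\le\kappa L\delta/\mu^2$. If $j<J$, then $\|x_j-\beta\|_q>r_j/4$, and (\ref{stage}) yields $\mu^2r_j^2/16\le O(1)\kappa\ell L\delta r_j$. In both cases,
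$$
\|x_J-\beta\|_q\le O(1)\kappa\ell L\delta/\mu^2 .
$$
Put $s=\|\widehat\beta-\beta\|_q$. Taking $x=\beta$ in (\ref{final}) gives
\begin{equation}\label{pen}
0\le g(\widehat\beta,\beta)\le\delta s+2\delta\big(\|\beta-x_J\|_q-\|\widehat\beta-x_J\|_q\big)+\delta^2/L .
\end{equation}
As $\|\widehat\beta-x_J\|_q\ge s-\|\beta-x_J\|_q$, we get $s\le4\|x_J-\beta\|_q+\delta/L$, and (\ref{par}) follows.

(iii): By (\ref{pen}), the triangle inequality and $\theta_q\le L$,
$$
\theta_qs^2\le g(\widehat\beta,\beta)\le3\delta s+\delta^2/\theta_q .
$$
Hence $s\le4\delta/\theta_q$, and then $\theta_p\|\widehat\beta-\beta\|_p^2\le g(\widehat\beta,\beta)\le13\delta^2/\theta_q$. \qed

\subsection{Optimality among black-box methods}

An {\sl $M$-query estimate} is a possibly randomized procedure with the following access. It knows $\cB$, the observations and all numerical constants of the problem, and it may use unlimited computation. It learns about the links only by requesting at most $M$ values $\Phi_t(z)$, at adaptively chosen pairs $(t,z)$. Both our procedure and first-order methods for the original VI are of this type.

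\begin{proposition}[Lower bound]\label{lower}
There is an absolute constant $c>0$ with the following property. Let $\sigma>0$, $0\le\theta_0\le L/4000$ and $0<\mu_0\le L/4000$. Let $M\ge1$, let $\kappa$ be even, and suppose that
$$
N\ge\kappa^3L^2/\mu_0^2,\qquad\kappa\ge128\,\ell_M,\quad\hbox{where }\ell_M=\ln(28MN).
$$
Then for every $M$-query estimate $\check\beta$ there is a GGLM satisfying A1--A3 with $q=2$, $\theta_2\ge\theta_0$ and $\mu\ge\mu_0$, in which
$$
\Prob\left\{\|\check\beta-\beta\|_2\ge c\,\frac{\sigma\sqrt{\kappa/N}}{\theta_0+\ell_M\mu_0^2/(\kappa L)}\right\}\ge{1\over2}.
$$
In this model, $\cB$ is a Euclidean ball, $n_t=3\kappa/2$, the regressors are deterministic, the noises are independent ${\cal N}(0,\sigma^2I)$, and $F$ is strongly monotone with modulus $\theta_0$ on all of $\bR^\kappa$.
\end{proposition}

\noindent{\bf Remark.} In the models constructed below, $\Omega$ is polynomial in $N$. For $M$ polynomial in $N$, the lower bound therefore matches (\ref{new}) within a factor of order $\ln^2N$. Up to logarithms, the VI bound $\sigma\sqrt{\kappa/N}/\theta_2$ is thus optimal in this class exactly when $\theta_2\ge\mu^2/(\kappa L)$. \hfill$\Box$

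\vspace{.1in}\noindent{\bf Proof.} Multiplying the links and the responses by a constant, we may assume $L=5$. Let $d=\kappa/2$ and
$$
\lambda=\max\{21\mu_0,\sqrt{8\theta_0}\},\qquad\alpha^2=\max\Big\{{128\ell_M\over\kappa},{8\theta_0\over\lambda^2}\Big\},\qquad r={\sigma\sqrt{d/N}\over8\lambda^2\alpha^2}.
$$
The assumptions give $\lambda\le1/10$, $\alpha\le1$ and $\lambda r\le\sigma$. Since $\lambda^2\alpha^2\le O(1)(\theta_0+\ell_M\mu_0^2/\kappa)$, it suffices to force an error of at least $r/2$.

{\sl The models.} Write $x=[x_1;x_2]$ and $z=[x;w]$ with $x_1,x_2,w\in\bR^d$. Let $H_t^Tx=[x;0]$ and $\cB=\{x:\|x\|_2\le2r\}$. Given unit vectors $v_1,v_2,\omega_1,\ldots,\omega_N\in\bR^d$, put
$$
\beta=r[v_1;v_2],\qquad z_*=[\beta;0],\qquad p_t=[v_1;0;-\omega_t],\qquad U={\rm Diag}(\lambda I_d,\lambda\alpha I_d,I_d).
$$
Let $\Pi_t$ be the orthogonal projector onto $p_t^\perp$, and define
$$
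s_t(y)=\Big[\lambda r-\sqrt2\,(1-\alpha^2/8)\,\|\Pi_t(y-Uz_*)\|_2\Big]_+,\qquad\Psi_t(y)=y-s_t(y)p_t .
$$
Let $C_0=\{x:\|x\|_2\le3r/4\}$, let $C$ be the convex hull of $C_0$ and $\beta$, and let $\pi_C$ be the metric projection onto $C$. The links are
$$
\Phi_t(z)=U\Psi_t(Uz)+[x-\pi_C(x);0]+\lambda^2\alpha^2[0;x_2;0].
$$
The mean responses are
\begin{equation}\label{means}
\Phi_t(z_*)=[\,0;\ 2\lambda^2\alpha^2r\,v_2;\ \lambda r\,\omega_t\,].
\end{equation}
In particular, the law of the observations does not depend on $v_1$.

{\sl Monotonicity.} Let the components of $y-y'$ along $p_t$ and orthogonal to $p_t$ have lengths $a$ and $b$. Since $\|p_t\|_2=\sqrt2$,
$$
[\Psi_t(y)-\Psi_t(y')]^T[y-y']\ge a^2+b^2-2(1-\alpha^2/8)ab\ge(\alpha^2/8)\|y-y'\|_2^2 .
$$
Also, $\Psi_t$ is 3-Lipschitz, and $x-\pi_C(x)$ is monotone and 1-Lipschitz. So $\Phi_t$ is monotone and 5-Lipschitz. The field $F$ is strongly monotone with modulus $\lambda^2\alpha^2/8\ge\theta_0$: the first term of $\Phi_t$ provides this in $x_1$, and the last term in $x_2$.

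{\sl Identifiability.} Let $x\in\cB$ and $\Delta=\|x-\beta\|_2\le4r$. Put $E_t=\Phi_t([x;0])-\Phi_t(z_*)$.

Suppose first that $\|x-\pi_C(x)\|_2\ge\Delta/20$. The other two terms of $\Phi_t$ contribute at most $4\lambda^2\Delta$ to the first two blocks of $E_t$. Hence $\|E_t\|_2\ge\Delta/20-4\lambda^2\Delta\ge\lambda\Delta/21$.

Now suppose that $\|x-\pi_C(x)\|_2<\Delta/20$. Every $x'\in C$ lies on a segment from $\beta$ to a point of $C_0$, and therefore $\|x_1'-rv_1\|_2\ge\|x'-\beta\|_2/9$. Taking $x'=\pi_C(x)$ gives $\|x_1-rv_1\|_2\ge\Delta/18$. Further, $\sqrt2\|\Pi_ty\|_2\ge\|y\|_2$ whenever the last block of $y$ is zero. So the last block of $E_t$ has norm
$$
\lambda r-s_t(U[x;0])\ge\lambda\min\{r,\tfrac78\|x_1-rv_1\|_2\}\ge\lambda\Delta/21 .
$$
In both cases $\|E_t\|_2\ge\mu_0\Delta$, whence $\mu\ge\mu_0$.

{\sl Blind queries.} Call $z$ {\sl blind} if
$$
|v_1^Tx_1|\le{\alpha\over4}\|x_1\|_2,\qquad|v_2^Tx_2|\le{1\over2}\|x_2\|_2,\qquad|\omega_t^Tw|\le{\alpha\over4}\|w\|_2\quad\forall t.
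$$
We claim that at a blind point every $\Phi_t$ agrees with
$$
\Phi^0(z)=U^2z+[x-\pi_{C_0}(x);0]+\lambda^2\alpha^2[0;x_2;0],
$$
which involves none of the unit vectors. First, $\beta^Tx\le{3\over4}r\|x\|_2$, and this implies $\pi_C(x)=\pi_{C_0}(x)$. Next, write $Uz/(\lambda r)=[y_1;y_2;y_3]$ and put
$$
a=v_1^Ty_1,\qquad b=\omega_t^Ty_3,\qquad\varrho^2=\|y_1\|_2^2+\|y_3\|_2^2 .
$$
Blindness gives $|a|+|b|\le\sqrt2\alpha\varrho/4$ and $\|y_2-\alpha v_2\|_2^2\ge3\alpha^2/4$. Therefore
\begin{align*}
{\|\Pi_tU(z-z_*)\|_2^2\over\lambda^2r^2}&={1\over2}+\varrho^2-{(a-b)^2\over2}-(a+b)+\|y_2-\alpha v_2\|_2^2\\
&\ge{1\over2}+{\varrho^2\over2}-{\sqrt2\alpha\varrho\over4}+{3\alpha^2\over4}\ge{1+\alpha^2\over2}.
\end{align*}
Since $(1-\alpha^2/8)^2(1+\alpha^2)\ge1$, we get $s_t(Uz)=0$, and the claim follows.

{\sl All queries are likely to be blind.} Draw $v_1,v_2,\omega_1,\ldots,\omega_N$ independently and uniformly from the unit sphere. Run the procedure on observations with means (\ref{means}), but answer its queries with $\Phi^0$. Treat the output $[\check\beta;0]$ as one more query.

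We use two standard facts. If a vector $y$ is independent of a uniform unit vector $v$, then $\Prob\{|v^Ty|>s\|y\|_2\}\le2e^{-ds^2/2}$ for $0\le s\le1/2$. Also, shifting a standard Gaussian vector by a vector of squared length $k$ turns an event of probability $P_0$ into one of probability at most $\sqrt{e^kP_0}$; this is Cauchy--Schwarz applied to the likelihood ratio.

Fix the serial number of a query. The query is independent of $v_1$. It becomes independent of $v_2$ if we remove $v_2$ from the means (\ref{means}), which is a shift with $k=4N\lambda^4\alpha^4r^2/\sigma^2=d/16$. It becomes independent of a given $\omega_t$ after a shift with $k=\lambda^2r^2/\sigma^2\le1$. So the query fails to be blind with probability at most
$$
2e^{-d\alpha^2/32}+\sqrt2\,e^{-d/32}+N\sqrt{2e}\,e^{-d\alpha^2/64}\le7Ne^{-\ell_M}={1\over4M}.
$$
With probability at least $1/2$, all of the at most $M+1$ queries are blind. On this event the run coincides with the run on the true links. Blindness of the output then gives $\|\check\beta-\beta\|_2\ge r\sqrt{1-\alpha^2/16}\ge r/2$. By averaging, some fixed choice of the unit vectors has this error with probability at least $1/2$. \qed

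\section{Illustration: Spatio-Temporal Processes}\label{sec:ill}

Consider the categorial process of \cite[Section 5.1]{JNXX}. The state of each location is encoded by zero or a coordinate vector, and the locations are conditionally independent given the past. By Hoeffding's lemma, A2 holds with $\sigma=1$. Each column of $H_t^T$ is Boolean with at most one nonzero entry, so A3 holds with $q=1$.

Let the link $\Phi$ satisfy A1. The online bound of \cite{JNXX} requires $\Phi$ to be strongly monotone. Suppose instead only that
\begin{equation}\label{expans}
\|\Phi(z)-\Phi(z')\|_2\ge\varsigma\|z-z'\|_2
\end{equation}
on the range of the linear predictors, for some $\varsigma>0$. With $\Gamma={1\over N}\sum_tH_tH_t^T$, we have $\mu^2\ge\varsigma^2\min_{\|v\|_1=1}v^T\Gamma v$. Proposition \ref{main} then gives, with probability at least $1-3\epsilon$, the observable bound
$$
\|\widehat\beta-\beta\|_1\le{O(1)\kappa\ell L\over\varsigma^2\min_{\|v\|_1=1}v^T\Gamma v}\sqrt{\ln(2\kappa/\epsilon)\over N}.
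$$
No mixing assumption is involved.

Condition (\ref{expans}) covers, for example, saddle-point links
$$
\Phi([z_1;z_2])=[\nabla\psi_1(z_1)+Bz_2;\ \nabla\psi_2(z_2)-B^Tz_1],
$$
where $\psi_1,\psi_2$ are convex and the Lipschitz constants of their gradients are below the smallest singular value of the square matrix $B$. Such a link is not strongly monotone as soon as one of the $\psi_i$ is affine on a segment.

\section{Conclusion}\label{sec:concl}

For Lipschitz monotone links, identifiability is enough for efficient parameter recovery. Up to logarithms, the best accuracy attainable with polynomially many link evaluations is governed by $\theta_2+\mu^2/(\kappa L)$.

The result has limits. The gain over (\ref{old}) concerns links that are not gradients, since for gradient links $\theta_2\ge\mu^2/L$ already. We assumed sub-Gaussian noise and links that are Lipschitz on the whole space, whereas \cite{JNXX} also allows Poisson tails and continuous links on convex domains. The running time is polynomial in $LR/\sigma$ rather than in its logarithm. Finally, the lower bound applies to black-box methods and uses responses of dimension proportional to $\kappa$. We do not know whether the factor $\kappa$ in (\ref{par}) can be reduced when the responses have much smaller dimension.

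\end{document}
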